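# A Short Proof of Relative Error Bounds for Leverage Scores in Two-dimensional Autoregressive Models under Weighted Subsampling

Claude

*Autonomous unpublished manuscript*

**Abstract**

The leverage scores of a two-dimensional autoregressive model can be approximated recursively from the residuals of subsampled regressions. Huang et al. (2025) state relative error bounds for the resulting scores and coefficients. In this paper, we prove these bounds for weighted subsamples and any fixed image with a full-rank design. The proof uses one variance calculation, Markov's inequality and the eigenvalues of a rank-two matrix. It also removes the condition number from the bound on the scores. The subsample size has the original order, with a constant that depends only on the failure probability. That constant becomes absolute if each step keeps the best of several fits. Two examples show that both qualifications are needed: for fixed images, the theorem fails without weights, and a single fit cannot achieve logarithmic dependence on the failure probability.

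**Keywords:** Condition number; Markov's inequality; Orthogonal projection; Subsampling

## 1 Introduction

A two-dimensional (2D) autoregressive (AR) model regresses every pixel of an image on $d$ of its neighbors. With $N$ pixels, ordinary least squares (OLS) costs $O(Nd^2)$ operations. Sampling pixels by their leverage scores reduces this cost, provided that the scores themselves can be found cheaply.

Eshragh et al. (2022) proposed a recursion for this purpose in one-dimensional AR models. It adds one predictor at a time and uses the current approximate scores to subsample the next regression. Related recursions were given for general matrices by Eshragh et al. (2023) and for 2D AR models by Huang et al. (2025). Theorem 1 of the last paper asserts that, with probability at least $1-\delta_0$, the scores $\hat l_t$ and coefficients $\hat\beta_t$ computed from $t$ predictors satisfy

$$
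|\hat l_t(i)-l_t(i)|\le\bigl(1+3\eta_{t-1}\kappa^2(X_t)\bigr)(t-1)\sqrt\varepsilon\;l_t(i), \tag{1}
$$

$$
\|\hat\beta_t-\beta_t\|\le\sqrt\varepsilon\,\eta_t\|\beta_t\|. \tag{2}
$$

The notation is defined in Section 2. The subsample size prescribed for the regression on $t$ predictors is

$$
O\!\left(\frac{t\log\bigl((t+1)d/\delta_0\bigr)}{h\,\varepsilon^2}\right),\qquad h\in1-O(t\sqrt\varepsilon), \tag{3}
$$

where $\varepsilon,\delta_0\in(0,1)$ are declared to be constants.

The closest earlier result is Theorem 3 of Eshragh et al. (2022), which has the same form as (1). Their analysis imports a least-squares sampling theorem based on Drineas et al. (2011), introduces intermediate "quasi-approximate" scores, and incurs condition numbers in passing from regression errors to score errors. The usual proof of such a sampling theorem checks two structural conditions, one by a matrix Chernoff bound and one by approximate matrix multiplication (Larsen and Kolda, 2022). The main text of Huang et al. (2025) also appeals to a sampling lemma. We did not have access to their supplement, so our comparison of proofs is with this earlier work.

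In this paper, we replace the whole chain by two short lemmas. The first controls a subsampled residual by a single use of Markov's inequality. The second observes that the exact and approximate residuals lie in the same column space, so that a small angle between them gives a small *relative* change in every score. No sampling theorem or matrix concentration inequality is needed. We obtain (2), and we obtain (1) with the factor $1+3\eta_{t-1}\kappa^2(X_t)$ replaced by $1$.

Two points in the printed statement require care, because on its most literal reading it is false for fixed images.

* **The subsample must be weighted.** Huang et al. (2025) describe it by a zero-one mask. We keep their draws without replacement and attach importance weights to them. We also cover the rescaled draws with replacement used by Eshragh et al. (2022).
* **The constant in (3) must depend on $\delta_0$** when each step uses one fit. This is consistent with treating $\delta_0$ as a constant. For an absolute constant, we divide the same sampling budget among several fits and keep the best.

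Several ingredients are known. The variance calculation is that of Drineas, Kannan and Mahoney (2006). Its use with the normal equations follows Drineas, Mahoney and Muthukrishnan (2006) and Drineas et al. (2011). The weights for draws without replacement are those of Raj (1956), and boosting by repetition is standard (Mahoney, 2011). Angles have been used to compare the leverage scores of two different subspaces by Holodnak et al. (2015) and Palitta and Portaro (2026). What we add is the relative bound of Lemma 2, the merging of the two structural conditions in Lemma 1, and a summation of failure probabilities that makes Markov's inequality sufficient within the budget (3).

Section 2 fixes the notation, and Section 3 describes the recursion. Section 4 states the results. Section 5 gives the two counterexamples, and Section 6 concludes. The proofs for Section 4 are in the Appendix.

## 2 Preliminaries

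We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm, and $e_i$ for a coordinate vector. The condition number of a matrix is $\kappa=\sigma_{\max}/\sigma_{\min}$, the ratio of its extreme singular values.

### 2.1 Two-dimensional autoregressive model

Let $L=\{a_1,\dots,a_d\}\subset\mathbb Z^2\setminus\{0\}$ be a set of offsets. The model expresses the pixel value $y_i$ as $\sum_t\phi_t\,y_{i+a_t}$ plus noise, for $i$ in a rectangular window of $N$ pixels. Define vectors in $\mathbb R^N$ by

$$
x_t(i)=y_{i+a_t}\quad(1\le t\le d),\qquad x_{d+1}(i)=y_i,
$$

and put $X_t=[x_1,\dots,x_t]$. This is the tensor $\mathcal X_{1:t}$ of Huang et al. (2025) with each channel written as a column. Their norms, scores and condition numbers are unchanged by this rewriting.

The image is fixed throughout, and probabilities refer to the subsampling. We assume only that $X_d$ has full column rank, as the OLS formula requires. Our guarantees therefore also hold, by conditioning, for a random image whose design has full rank almost surely.

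For $1\le t\le d$, let $\beta_t$ be the OLS coefficient of $x_{t+1}$ on $X_t$, and let $r_t=x_{t+1}-X_t\beta_t$. In particular, $\beta_d$ is the OLS estimator of the AR coefficients. Set

$$
\xi_t=\frac{\|X_t\beta_t\|}{\|x_{t+1}\|},\qquad \eta_t=\kappa(X_t)\sqrt{\xi_t^{-2}-1}=\kappa(X_t)\frac{\|r_t\|}{\|X_t\beta_t\|}. \tag{4}
$$

As in the original theorem, $\xi_t>0$ is assumed wherever $\eta_t$ appears.

### 2.2 Leverage score

Let $H_t$ be the orthogonal projection onto the column space of $X_t$. The leverage score of pixel $i$ is

$$
l_t(i)=e_i^TH_te_i=\|H_te_i\|^2.
$$

Equivalently, it is the squared norm of row $i$ of any matrix whose columns form an orthonormal basis of that space.

## 3 Main algorithm

### 3.1 Exact leverage scores

For $t<d$, the residual $r_t$ is nonzero. With $u_t=r_t/\|r_t\|$ we have $H_{t+1}=H_t+u_tu_t^T$. Taking diagonal entries gives the known recursion

$$
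l_1(i)=\frac{x_1(i)^2}{\|x_1\|^2},\qquad l_{t+1}(i)=l_t(i)+u_t(i)^2. \tag{5}
$$

### 3.2 Approximate leverage scores

The approximation replaces $r_t$ in (5) by the residual of a subsampled fit. The following definition covers sampling with and without replacement.

**Definition 1 (Weighted Subsample).** *Let $\pi$ be a distribution on the pixels. Draw $i_1,\dots,i_s$ in turn, choosing $i_k$ from outside a set $A_k$ with probabilities $\rho_k(i)=\pi(i)/(1-\pi(A_k))$. Here $A_k=\emptyset$ for sampling with replacement, and $A_k=\{i_1,\dots,i_{k-1}\}$ for sampling without replacement. The weight matrix is*

$$
W=\frac1s\sum_{k=1}^sW_k,\qquad W_k=\frac{e_{i_k}e_{i_k}^T}{\rho_k(i_k)}+\sum_{i\in A_k}e_ie_i^T .
$$

*If sampling is without replacement and $s$ exceeds the size of the support of $\pi$, set $W=I$. A subsampled fit at step $t$ is any minimizer of $\|W^{1/2}(x_{t+1}-X_t\beta)\|$ over $\beta$.*

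With replacement, each draw receives the familiar weight $1/(s\pi(i_k))$.

**Algorithm 1** Recursive approximation with weighted subsamples

**Input:** $x_1,\dots,x_{d+1}$; subsample sizes $s_1,\dots,s_d$; number of fits $K\ge1$.

Set $\hat l_1=l_1$. For $t=1,\dots,d$:

* **Step 1.** Compute $K$ independent subsampled fits, each with $\pi=\hat l_t/t$ and $s=s_t$.
* **Step 2.** Let $\hat\beta_t$ be a fit whose full residual $\hat r_t=x_{t+1}-X_t\hat\beta_t$ has the smallest norm.
* **Step 3.** If $t<d$, set $\hat u_t=\hat r_t/\|\hat r_t\|$ and $\hat l_{t+1}(i)=\hat l_t(i)+\hat u_t(i)^2$.

**Output:** $\hat l_t$ and $\hat\beta_t$ for $1\le t\le d$.

For $K=1$, this is the algorithm of Huang et al. (2025) with weights on the sampled pixels. The residual $\hat r$ of any coefficient vector differs from $r_t$ by a vector in the column space of $X_t$, so

$$
\hat r-r_t\perp r_t,\qquad \|\hat r\|^2=\|r_t\|^2+\|\hat r-r_t\|^2. \tag{6}
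$$

Thus Step 3 never divides by zero. Each update adds total mass one, so $\hat l_t/t$ is a probability distribution.

## 4 Theoretical results

In this section, we state the error bounds and then match their subsample size with (3).

**Theorem 1 (Relative Errors under Weighted Subsampling).** *Let $X_d$ have full column rank, and let $0<\varepsilon<1$ and $C>0$. Run Algorithm 1, with or without replacement, using*

$$
s_t\ge\frac{Ct}{h_t\varepsilon^2},\qquad h_t=(1-\sqrt\varepsilon)^{2(t-1)}.
$$

*Then, with probability at least $1-(4\sqrt\varepsilon/C)^K$, the following hold simultaneously for all $t\le d$ and all pixels $i$:*

$$
|\hat l_t(i)-l_t(i)|\le(t-1)\sqrt\varepsilon\;l_t(i), \tag{7}
$$

$$
\|\hat\beta_t-\beta_t\|\le\frac{\sqrt\varepsilon\,\|r_t\|}{\sigma_{\min}(X_t)}\le\sqrt\varepsilon\,\eta_t\|\beta_t\|. \tag{8}
$$

Bernoulli's inequality gives $1-2(t-1)\sqrt\varepsilon\le h_t\le1$. Hence $h_t$ has the form required in (3), and it does not depend on the image. It is also positive for every $\varepsilon\in(0,1)$, so no relation between $\varepsilon$ and $d$ is needed.

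**Corollary 1 (The Bounds of Huang et al.).** *Let $X_d$ have full column rank, let $\varepsilon,\delta_0\in(0,1)$, and take $s_t=\lceil Ct/(h_t\varepsilon^2)\rceil$. In each case below, Algorithm 1 satisfies (1) and (2) for all $t$ and $i$ with probability at least $1-\delta_0$. The total number $Ks_t$ of draws at step $t$ obeys (3) with $h=h_t$.*

*(a) $K=1$ and $C=4\sqrt\varepsilon/\delta_0$. The constant in (3) depends only on $\delta_0$, and it is absolute when $\delta_0\ge\sqrt\varepsilon$.*

*(b) $K=\lceil\log_2(1/\delta_0)\rceil$ and $C=8$. The constant in (3) is absolute.*

Case (b) evaluates $K$ full residuals at step $t$, which costs $O(KNt)$ operations in place of $O(Nt)$.

## 5 Counterexamples

In this section, we justify the two qualifications made in Section 1. Both examples take $a_1=(0,-2)$, $a_2=(0,-1)$, $d=2$ and $K=1$. They concern step $t=1$, where the sampling probabilities are exact and (2) reads

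$$
|\hat\beta_1-\beta_1|\le\sqrt\varepsilon\,\|r_1\|/\|x_1\|. \tag{9}
$$

### 5.1 Unweighted subsamples

The conditional bias of unweighted leverage sampling is known (Ma et al., 2015). Here it makes (9) fail with probability at least $3/8$, for any $\varepsilon\le1/49$ and any prescribed subsample size $s$.

Let the columns of the image alternate between the values $1$ and $2$. Take a window of even width with $N\ge8s$. Half of the pairs $(x_1(i),x_2(i))$ equal $(1,2)$, and the others equal $(2,1)$. Then $\beta_1=4/5$ and $\|r_1\|/\|x_1\|=3/5$, so the right side of (9) is at most $3/35$.

The pairs $(1,2)$ have total probability $1/5$. No pixel has probability above $8/(5N)$, so earlier draws remove mass at most $1/5$. Each draw is therefore of type $(1,2)$ with conditional probability at most $1/4$. By Markov's inequality, the fraction $f$ of such draws is below $2/5$ with probability at least $3/8$. In that event the unweighted fit is

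$$
\hat\beta_1=\frac{2}{4-3f}<\frac57=\beta_1-\frac3{35},
$$

and (9) fails.

### 5.2 Dependence on the failure probability

For any $s$, take a $4s\times4s$ window, so that $N=16s^2$. Let $j$ be a pixel in its last column. Give the image the value $2$ at $j+a_2$ and the value $1$ elsewhere. Then $x_1$ is the all-ones vector and $x_2=x_1+e_j$. The sampling is uniform, $\beta_1=1+1/N$, and the right side of (9) is less than $N^{-1/2}=1/(4s)$.

The fit is $\hat\beta_1=1+W_{jj}/\operatorname{tr}W$. Suppose that $j$ is drawn. Both schemes of Definition 1 give $\operatorname{tr}W=N$ and $W_{jj}\ge(N-s)/s$, while the zero-one mask gives $W_{jj}/\operatorname{tr}W=1/s$. In all three cases,

$$
\hat\beta_1-\beta_1\ge\frac1s-\frac2N>\frac1{4s}.
$$

Pixel $j$ is drawn with probability at least $1-(1-1/N)^s\ge s/(2N)=1/(32s)$. A guarantee for all images therefore requires $s\ge1/(32\delta_0)$. For fixed $\varepsilon$ and $\delta_0\to0$, this rules out (3) with an absolute constant when only one fit is used.

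## 6 Discussion

The recursion for the scores depends on a fit only through the direction of its residual. Measuring the error by that direction shortens the proof and removes the condition number. Singular values enter only when the residual bound is converted into the coefficient bound (8).

The proof does not use the shift structure of the predictors, so Theorem 1 holds for any full-rank design. We make no claim about the unweighted estimator when the probability is also averaged over a Gaussian AR field. The fixed-image examples of Section 5 do not settle that question.

## Appendix

### A.1 One subsampled regression

**Lemma 1.** *Suppose that $\pi(i)\ge g\,l_t(i)/t$ for all $i$, where $g>0$. Then the residual $\hat r$ of a subsampled fit of size $s$ satisfies*

$$
\Pr\bigl(\|\hat r-r_t\|>\sqrt\varepsilon\,\|r_t\|\bigr)\le\frac{2t(t+1/\varepsilon)}{gs}.
$$

*Proof.* In the exceptional case $W=I$ of Definition 1, we have $\hat r=r_t$ and there is nothing to prove. Otherwise, let the columns of $Q$ be an orthonormal basis of the column space of $X_t$, and write $\hat r=Qz+r_t$. Put

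$$
B=\Bigl[\,Q,\ \frac{r_t}{\sqrt\varepsilon\,\|r_t\|}\Bigr],\qquad \Delta=Q^T(I-W)B,
$$

where the last column of $B$ is zero if $r_t=0$. The normal equations of the full and subsampled problems are $Q^Tr_t=0$ and $Q^TW\hat r=0$. Hence

$$
z=Q^T(I-W)\hat r=\Delta\begin{pmatrix}z\\ \sqrt\varepsilon\,\|r_t\|\end{pmatrix}.
$$

If $\|\Delta\|_F^2\le1/2$, this gives $\|z\|^2\le(\|z\|^2+\varepsilon\|r_t\|^2)/2$, so that $\|\hat r-r_t\|=\|z\|\le\sqrt\varepsilon\|r_t\|$. By Markov's inequality, the probability in the lemma is at most $2\,\mathbb E\|\Delta\|_F^2$.

Let $q_i^T$ and $b_i^T$ be the rows of $Q$ and $B$. Then $\Delta$ is the average of the $s$ matrices

$$
\Delta_k=\sum_{i\notin A_k}q_ib_i^T-\frac{q_{i_k}b_{i_k}^T}{\rho_k(i_k)} .
$$

We have $\|q_i\|^2=l_t(i)\le t\pi(i)/g$, and in particular $q_i=0$ whenever $\pi(i)=0$. Given the earlier draws, the first term of $\Delta_k$ is therefore the mean of the second. Thus the $\Delta_k$ are centered and uncorrelated. Bounding the conditional variance by the second moment, and using $\rho_k(i)\ge\pi(i)$ for $i\notin A_k$, we get

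$$
\mathbb E\|\Delta_k\|_F^2\le\sum_{i:\,\pi(i)>0}\frac{\|q_i\|^2\|b_i\|^2}{\pi(i)}\le\frac tg\|B\|_F^2\le\frac{t(t+1/\varepsilon)}g .
$$

Hence $\mathbb E\|\Delta\|_F^2\le t(t+1/\varepsilon)/(gs)$. ∎

### A.2 One update of the scores

Call step $t$ *accurate* if $\|\hat r_t-r_t\|\le\sqrt\varepsilon\,\|r_t\|$.

**Lemma 2.** *If step $t<d$ is accurate, then $|\hat u_t(i)^2-u_t(i)^2|\le\sqrt\varepsilon\;l_{t+1}(i)$ for every $i$.*

*Proof.* Let $\theta$ be the angle between $\hat u_t$ and $u_t$. By (6), $\sin\theta=\|\hat r_t-r_t\|/\|\hat r_t\|\le\sqrt\varepsilon$. The symmetric matrix $M=\hat u_t\hat u_t^T-u_tu_t^T$ has rank at most two, $\operatorname{tr}M=0$ and $\operatorname{tr}M^2=2\sin^2\theta$. Its nonzero eigenvalues, if any, are therefore $\pm\sin\theta$.

Both $u_t$ and $\hat u_t$ lie in the column space of $X_{t+1}$, so $M=H_{t+1}MH_{t+1}$. Consequently,

$$
|\hat u_t(i)^2-u_t(i)^2|=\bigl|(H_{t+1}e_i)^TM(H_{t+1}e_i)\bigr|\le\sqrt\varepsilon\,\|H_{t+1}e_i\|^2=\sqrt\varepsilon\;l_{t+1}(i).\qquad∎
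$$

### A.3 Proof of Theorem 1

*The error bounds.* Suppose that all steps are accurate. By (5), $l_k(i)$ is nondecreasing in $k$, so Lemma 2 gives

$$
|\hat l_t(i)-l_t(i)|\le\sum_{k<t}|\hat u_k(i)^2-u_k(i)^2|\le(t-1)\sqrt\varepsilon\;l_t(i).
$$

This is (7). Moreover,

$$
\sigma_{\min}(X_t)\|\hat\beta_t-\beta_t\|\le\|X_t(\hat\beta_t-\beta_t)\|=\|\hat r_t-r_t\|\le\sqrt\varepsilon\,\|r_t\|.
$$

By (4), $\|r_t\|=\eta_t\|X_t\beta_t\|/\kappa(X_t)\le\eta_t\,\sigma_{\min}(X_t)\|\beta_t\|$. This proves (8).

*The probability.* Put $g_t=(1-\sqrt\varepsilon)^{t-1}$, so that $h_t=g_t^2$. Condition on any outcome of steps $1,\dots,t-1$ in which all of them are accurate. Then $\hat l_t\ge g_tl_t$ at every pixel. Indeed, $\hat l_1=l_1$, and for $k<t$ induction, (5) and Lemma 2 give

$$
\hat l_{k+1}(i)\ge g_k\bigl(l_k(i)+\hat u_k(i)^2\bigr)\ge g_k(1-\sqrt\varepsilon)\,l_{k+1}(i).
$$

Lemma 1 now shows that each fit at step $t$ violates the accuracy bound with probability at most

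$$
\frac{2t(t+1/\varepsilon)}{g_ts_t}\le\gamma_t:=\frac2C(t\varepsilon^2+\varepsilon)\,g_t.
$$

By (6), Step 2 selects the residual closest to $r_t$, so step $t$ is inaccurate only if all $K$ independent fits violate that bound. The probability that $t$ is the first inaccurate step is thus at most $\gamma_t^K$.

Since $\sum_{t\ge1}g_t=\varepsilon^{-1/2}$ and $\sum_{t\ge1}tg_t=\varepsilon^{-1}$, the probability that some step is inaccurate is at most

$$
\sum_t\gamma_t^K\le\Bigl(\sum_t\gamma_t\Bigr)^K\le\Bigl(\frac{2(\varepsilon+\sqrt\varepsilon)}{C}\Bigr)^K\le\Bigl(\frac{4\sqrt\varepsilon}{C}\Bigr)^K.\qquad∎
$$

### A.4 Proof of Corollary 1

In both cases $(4\sqrt\varepsilon/C)^K\le\delta_0$, and (7) and (8) imply (1) and (2). The number of draws satisfies $Ks_t\le K(C+1)t/(h_t\varepsilon^2)$, where $K\le\log_2((t+1)d/\delta_0)$. In case (a), $C\le4/\delta_0$, and $C\le4$ when $\delta_0\ge\sqrt\varepsilon$. In case (b), $C=8$. ∎
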